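# Asymptotic Rotation of Projection Iterates at the Critical Step Size for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a $\mu$-Lipschitzian, relaxed $(\lambda,\gamma)$-cocoercive mapping on a closed convex subset $K$ of a Hilbert space, with $0<\gamma-\lambda\mu^2<\mu$. We determine the behaviour of the projection method at the critical step size $2(\gamma-\lambda\mu^2)/\mu^2$. Every orbit is asymptotic in norm to a uniform circular motion about the solution, possibly of radius zero. No compactness or symmetry is needed. The method converges for all such $B$ with a given solution if and only if that solution is not the centre of a disc in $K$. We also prove a theorem of Katznelson–Tzafriri type and a compactness criterion for orbits of nonlinear nonexpansive mappings with a fixed point in Hilbert space.

## 1. Introduction

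Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. Given $\lambda,\gamma>0$, one calls $B:K\to H$ *relaxed $(\lambda,\gamma)$-cocoercive* if

$$\langle Bx-By,x-y\rangle\ge-\lambda\|Bx-By\|^2+\gamma\|x-y\|^2\quad\forall x,y\in K. \tag{1.1}$$

If $B$ is also $\mu$-Lipschitzian and $m:=\gamma-\lambda\mu^2>0$, then $B$ is *$m$-strongly monotone*, that is, $\langle Bx-By,x-y\rangle\ge m\|x-y\|^2$. The variational inequality

$$x^*\in K,\qquad \langle Bx^*,y-x^*\rangle\ge0\quad\forall y\in K \tag{1.2}$$

then has exactly one solution, which is the fixed point of $P_K(I-sB)$ for every $s>0$. With $s^*:=2m/\mu^2$, one has

$$\|(I-sB)x-(I-sB)y\|^2\le\big(1-\mu^2s(s^*-s)\big)\|x-y\|^2. \tag{1.3}$$

Hence the *projection method* $x_{n+1}=P_K(I-sB)x_n$ converges linearly for $0<s<s^*$. This is the classical contraction argument; see Lions and Stampacchia [1].

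Ali [2] combined this step with nonexpansive mappings $T_j:K\to H$ and the resolvents $T_r$ of an equilibrium bifunction in the scheme

$$x_{n+1}=\alpha_nu+(1-\delta)(1-\alpha_n)x_n+\delta\sum_{j\ge1}\sigma_{j,n}T_jP_K(I-s_nB)T_{r_n}x_n. \tag{1.4}$$

Condition (C3) of [2] admits the endpoint $s_n=s^*$. At that value, however, the coefficient in the key estimate (3.24) of [2] vanishes, and (1.3) gives only nonexpansiveness. A rotation of the plane shows that the projection method can fail to converge there. What do its iterates do in general?

For nonexpansive mappings, results on asymptotic behaviour in norm usually require an additional hypothesis. Dafermos and Slemrod [3] obtained asymptotic almost periodicity for relatively compact orbits of contraction semigroups. Baillon, Bruck and Reich [4] obtained strong convergence for odd, asymptotically regular mappings. Without such hypotheses, Genel and Lindenstrauss [5] showed that iterates of a firmly nonexpansive mapping may converge only weakly, and Hundal [6] showed the same for alternating projections. Recently, Bauschke and Tung [7] proved that even the Cesàro means of firmly nonexpansive iterates need not converge strongly. For linear contractions, Katznelson and Tzafriri [8] related the asymptotic behaviour to the spectrum on the unit circle.

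In this paper we show that, when $0<m<\mu$, every orbit of $P_K(I-s^*B)$ is asymptotic in norm to a rotation about $x^*$ through the angle $2\arcsin(m/\mu)$. Compactness of the orbit is thus a conclusion. The proof gives a dimension-free estimate whose constant has the optimal order as $\mu/m\to\infty$. We then extend the qualitative result to a class of nonexpansive mappings described by their scaled relative graphs, in the sense of Ryu, Hannah and Yin [9]. Finally, we determine when the convergence theorem of [2] remains valid at the endpoint, for its prototype coefficients and a constant resolvent parameter.

Two ideas are borrowed. Comparison with a well-chosen intermediate iterate comes from Sakai's work [10] on products of linear projections. The use of symmetry to make a one-sided estimate two-sided goes back to the theory of odd mappings [4]. Here the mapping need have no symmetry, and the rotation of the orbit takes its place.

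## 2. Preliminaries

Let $H_{\mathbb C}=H+iH$, with $\|x+iv\|^2=\|x\|^2+\|v\|^2$. We write $[\cdot,\cdot]$ for the complex *bilinear* extension of the inner product. Thus $|[z,z']|\le\|z\|\|z'\|$, and

$$[x+iv,x+iv]=\|x\|^2-\|v\|^2+2i\langle x,v\rangle. \tag{2.1}$$

A sequence $\{x_n\}$ is *asymptotic to a rotation through $t\in(0,\pi]$ about $x^*$* if

$$\|x_n-x^*-\xi\cos nt-\eta\sin nt\|\to0 \tag{2.2}$$

for some $\xi,\eta\in H$. For $t<\pi$ we require $\xi$ and $\eta$ to be orthogonal and of equal length. The case $\xi=\eta=0$ is allowed.

Let $T$ be nonexpansive. We call $t\in[0,\pi]$ a *critical angle* of $T$ if there are points $u_n\ne u_n'$ in its domain such that

$$\frac{\|Tu_n-Tu_n'\|}{\|u_n-u_n'\|}\to1,\qquad \frac{\langle Tu_n-Tu_n',u_n-u_n'\rangle}{\|u_n-u_n'\|^2}\to\cos t. \tag{2.3}$$

The critical angles form a closed set $\Theta(T)$. It records where the closure of the scaled relative graph of $T$ meets the unit circle.

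A mapping $A$ is *averaged* if, for some $a>0$ and all $x,y$ in its domain,

$$\|Ax-Ay\|^2\le\|x-y\|^2-a\|(x-y)-(Ax-Ay)\|^2. \tag{2.4}$$

In that case $\Theta(A)\subset\{0\}$. The projection $P_K$ satisfies (2.4) with $a=1$.

By an *equilibrium bifunction* we mean a monotone $G:K\times K\to\mathbb R$ which vanishes on the diagonal, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. For $r>0$, its resolvent $T_r:H\to K$ satisfies (2.4) with $a=1$, and its fixed point set is the set $\mathrm{EP}(G)$ of equilibria [11]. If $G=0$, then $T_r=P_K$.

We need the following lemmas.

**Lemma 2.1** (see [12]). *Let $T:K\to K$ be nonexpansive with a fixed point. If $\|T^{n+1}x-T^nx\|\to0$, then $\{T^nx\}$ converges weakly to a fixed point of $T$.*

**Lemma 2.2** (see [5]). *Some averaged self-mapping of a bounded closed convex subset of $\ell^2$ has an orbit which converges weakly, but not strongly, to a fixed point.*

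**Lemma 2.3** (see [13]). *Let $V:H\to H$ be nonexpansive with a fixed point, let $u,x_1\in H$, and let $\alpha_n=1/(n+1)$. Then the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)Vx_n$ converges strongly to $P_{\mathrm{Fix}(V)}u$.*

**Lemma 2.4** (see [14]). *Let $T:K\to H$ be nonexpansive. For every finite convex combination $u=\sum a_ju_j$ of points of $K$,*

$$\Big\|Tu-\sum_j a_jTu_j\Big\|^2\le\sum_{j<k}a_ja_k\big(\|u_j-u_k\|^2-\|Tu_j-Tu_k\|^2\big).$$

**Lemma 2.5.** *Let $0<\theta<\pi$ and $L=1/\sin\theta$, and let $J$ consist of $N\ge10L$ consecutive integers.*

(1) *For every real $\varphi$ there is $n\in J$ with $\cos(n\theta+\varphi)\ge1/8$.*

(2) *There are $w_n\in[1/2,3/2]$ such that $\sum_{n\in J}w_ne^{in\theta}=0$, and all partial sums of this sum have modulus at most $7L$.*

*Proof.* Sums of $e^{in\theta}$ and of $e^{2in\theta}$ over consecutive integers have modulus at most $2L$ and $L$, respectively. With $c_n=\cos(n\theta+\varphi)$, this gives

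$$\sum_{n\in J}(1+c_n)c_n\ge \frac N2-2L-\frac L2\ge\frac N4 ,$$

which is impossible if every $c_n<1/8$. This proves (1).

For (2), take $w_n=1+\operatorname{Re}(\alpha e^{-in\theta})$, where $\alpha\in\mathbb C$ solves

$$N\alpha+\bar\alpha\sum_{n\in J}e^{2in\theta}=-2\sum_{n\in J}e^{in\theta}.$$

The left side is real-linear in $\alpha$ and has modulus at least $(N-L)|\alpha|$. So a solution exists, and $|\alpha|\le4L/(N-L)\le5L/N\le1/2$. The partial sums are bounded by $2L+N|\alpha|\le7L$. □

## 3. Main Results

Fix $\lambda,\gamma,\mu>0$ with $0<m=\gamma-\lambda\mu^2<\mu$. We call $B:K\to H$ *admissible* if it is $\mu$-Lipschitzian and satisfies (1.1). Put

$$\kappa=\frac\mu m,\qquad \theta=2\arcsin\frac1\kappa\in(0,\pi),\qquad S=P_K(I-s^*B).$$

**Theorem 3.1.** *Let $B$ be admissible or, more generally, $\mu$-Lipschitzian and $m$-strongly monotone. Let $x^*$ solve (1.2), let $x_0\in K$ and $x_{n+1}=Sx_n$, and put $\rho=\lim\|x_n-x^*\|$. Define*

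$$v_n=\frac{Bx_n-Bx^*-m(x_n-x^*)}{\sqrt{\mu^2-m^2}},\qquad z_n=e^{-in\theta}(x_n-x^*+iv_n).$$

(1) *There is an absolute constant $C$ such that, for all $k\le l$,*

$$\|z_l-z_k\|^2\le\frac{C\kappa}{(1-\kappa^{-2})^{3/2}}\big(\|x_k-x^*\|^2-\|x_l-x^*\|^2\big). \tag{3.1}$$

(2) *There are orthogonal vectors $\xi,\eta$ of length $\rho$ such that, for all $n$,*

$$\|x_n-x^*-\xi\cos n\theta-\eta\sin n\theta\|^2\le3\big(\|x_n-x^*\|^2-\rho^2\big). \tag{3.2}$$

*In particular, $\{x_n\}$ is asymptotic to a rotation through $\theta$ about $x^*$. If $\rho>0$, then $K$ contains a two-dimensional disc with centre $x^*$ and radius $\rho/2$.*

(3) *The points $\hat x_n=(x_{n+2}-2\cos\theta\,x_{n+1}+x_n)/(2-2\cos\theta)$ satisfy*

$$\sum_{n\ge0}\|\hat x_n-x^*\|^2\le\kappa^4\|x_0-x^*\|^2. \tag{3.3}$$

*Proof.* Translate so that $x^*=0$. Put $h=s^*\mu=2\sin(\theta/2)$, $c=\cos(\theta/2)$ and $L=1/\sin\theta=1/(hc)$. Define

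$$b_n=\frac{Bx_n-B(0)}\mu=\frac h2x_n+cv_n,\qquad \zeta_n=x_n+iv_n,\qquad g_n=x_n-hb_n-x_{n+1}.$$

Since $1-h^2/2=\cos\theta$, we have

$$x_{n+1}=\operatorname{Re}(e^{i\theta}\zeta_n)-g_n. \tag{3.4}$$

We write $X\lesssim Y$ when $X$ is at most an absolute constant times $Y$.

*Step 1: the loss in one iteration.* Let $d_n=\|x_n\|^2-\|x_{n+1}\|^2$. Expanding both sides of $\|x_n-hb_n\|^2=\|x_{n+1}+g_n\|^2$ gives

$$d_n=p_n+q_n+2\omega_n+\|g_n\|^2, \tag{3.5}$$

where

$$p_n=2h\langle b_n,x_n\rangle-h^2\|x_n\|^2,\qquad q_n=h^2(\|x_n\|^2-\|b_n\|^2),\qquad \omega_n=\langle g_n,x_{n+1}\rangle.$$

Strong monotonicity gives $p_n\ge0$, and the Lipschitz condition gives $q_n\ge0$. By the characterization of $P_K$ and by (1.2),

$$\langle g_n-s^*B(0),y-x_{n+1}\rangle\le0,\qquad \langle B(0),y\rangle\ge0\quad\forall y\in K.$$

Taking $y=0$ shows that $\omega_n\ge s^*\langle B(0),x_{n+1}\rangle\ge0$. So all four terms in (3.5) are nonnegative. Taking $y=x_{j+1}$ now gives

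$$\langle g_n,x_{j+1}\rangle\le\omega_n+\omega_j\le\tfrac12(d_n+d_j)\quad\forall n,j\ge0. \tag{3.6}$$

From (2.1) and $b_n=\frac h2x_n+cv_n$ we compute

$$\operatorname{Re}[\zeta_n,\zeta_n]=L^2\Big(q_n+\frac{h^2}2p_n\Big),\qquad \operatorname{Im}[\zeta_n,\zeta_n]=Lp_n. \tag{3.7}$$

Consequently,

$$|[\zeta_n,\zeta_n]|\le3L^2d_n,\qquad \|z_n\|^2\le2\|x_n\|^2. \tag{3.8}$$

The computation (3.7) applies equally to the differences $x_n-x_j$ and $b_n-b_j$. Hence

$$[\zeta_n-\zeta_j,\zeta_n-\zeta_j]\ \text{ lies in the closed first quadrant of }\mathbb C. \tag{3.9}$$

*Step 2: one iteration is almost a rotation.* Let $f_n=b_{n+1}-b_n-hx_{n+1}$. Since $\|b_{n+1}-b_n\|\le\|x_{n+1}-x_n\|$,

$$\begin{aligned}\|f_n\|^2&\le\|x_{n+1}-x_n\|^2+2h\langle b_n,x_{n+1}\rangle-p_{n+1}\\&=\|g_n\|^2+p_n+q_n-p_{n+1}\le d_n.\end{aligned} \tag{3.10}$$

The definitions give $h^2\hat x_n=-hf_n+g_n-g_{n+1}$. Since $\sum d_n\le\|x_0\|^2$ and $(h+2)/h^2\le\kappa^2$, Minkowski's inequality proves (3).

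Substituting $b_{n+1}=b_n+hx_{n+1}+f_n$ in $cv_{n+1}=b_{n+1}-\frac h2x_{n+1}$, and using (3.4), we also obtain

$$\zeta_{n+1}-e^{i\theta}\zeta_n=-g_n+\frac ic\Big(f_n-\frac h2g_n\Big).$$

Thus $\|z_{n+1}-z_n\|^2\le5d_n/c^2$.

Now fix $k<l$, and put

$$J=\{k,\dots,l-1\},\qquad N=l-k,\qquad M=\lceil10L\rceil,\qquad \Delta=c^{-2}\sum_{n\in J}d_n.$$

By the Cauchy–Schwarz inequality,

$$\|z_n-z_j\|^2\le5|n-j|\Delta\qquad(k\le n,j\le l). \tag{3.11}$$

Since $L/c^2=\kappa/(2c^3)$ and $c^2=1-\kappa^{-2}$, assertion (1) amounts to

$$\|z_l-z_k\|^2\lesssim L\Delta. \tag{3.12}$$

If $N<2M$, this follows from (3.11). Assume therefore that $N\ge2M$.

*Step 3: two estimates on average.* Take the weights of Lemma 2.5(2) on $J$. Summation by parts gives

$$\Big\|\sum_{n\in J}w_n\zeta_n\Big\|=\Big\|\sum_{n\in J}w_ne^{in\theta}z_n\Big\|\le7L\sum_{n\in J}\|z_{n+1}-z_n\|\le7L\sqrt{5N\Delta}.$$

Together with (3.8), this shows that the number

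$$\sum_{n,j\in J}w_nw_j[\zeta_n-\zeta_j,\zeta_n-\zeta_j]=2\sum_{j\in J}w_j\sum_{n\in J}w_n[\zeta_n,\zeta_n]-2\Big[\sum_{n\in J}w_n\zeta_n,\sum_{n\in J}w_n\zeta_n\Big]$$

has modulus $\lesssim NL^2\Delta$. By (3.9), the sum of the moduli of the terms on the left is at most $\sqrt2$ times the modulus of their sum. Using $w_n\ge1/2$, polarization and (3.8), we get

$$\sum_{n,j\in J}|[\zeta_n,\zeta_j]|\lesssim NL^2\Delta. \tag{3.13}$$

Next let $J'=\{k,\dots,l-M\}$, and for $j\in J'$ put $\Delta_j=c^{-2}(d_j+\dots+d_{j+M-1})$. For $j<t\le j+M$ we have $x_t=\operatorname{Re}(e^{it\theta}z_t)$ and $\|z_t-z_j\|^2\le5M\Delta_j$. So (3.6) gives

$$\begin{aligned}\operatorname{Re}\big(e^{it\theta}[g_n,z_j]\big)&\le\langle g_n,x_t\rangle+\|g_n\|\|z_t-z_j\|\\&\le\tfrac12(d_n+\Delta_j)+\sqrt{5Md_n\Delta_j}\le3Md_n+\Delta_j.\end{aligned}$$

Choosing $t$ by Lemma 2.5(1), we find $|[g_n,\zeta_j]|\le8(3Md_n+\Delta_j)$. Since $\sum_{j\in J'}\Delta_j\le M\Delta$, it follows that

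$$\sum_{j\in J'}\sum_{n\in J}|[g_n,\zeta_j]|\le32MN\Delta. \tag{3.14}$$

The set $J'$ has at least $N/2$ elements, and $M\le11L$. By (3.13) and (3.14), we can fix $j\in J'$ such that

$$\frac1L\sum_{n\in J}|[\zeta_n,\zeta_j]|+\sum_{n\in J}|[g_n,\zeta_j]|\lesssim L\Delta. \tag{3.15}$$

*Step 4: comparison with $z_j$.* Let $X_n=2e^{in\theta}[x_n,z_j]$. By (3.4),

$$2e^{i\theta}x_{n+1}-2x_n=(e^{2i\theta}-1)\zeta_n-2e^{i\theta}g_n.$$

Hence

$$|X_{n+1}-X_n|\le\frac2L|[\zeta_n,\zeta_j]|+2|[g_n,\zeta_j]|,$$

and (3.15) gives $|X_n-X_j|\lesssim L\Delta$ for all $n\in J$. Moreover,

$$X_n=[\bar z_n,z_j]+e^{in\theta}[\zeta_n,z_j],\qquad \operatorname{Re}X_j=2\|x_j\|^2.$$

Using (3.8), we deduce for $n\in J$ that

$$\begin{aligned}\|z_n-z_j\|^2&\le2\|x_n\|^2+2\|x_j\|^2-2\operatorname{Re}[\bar z_n,z_j]\\&\le2\big(\|x_n\|^2-\|x_j\|^2\big)+2|X_n-X_j|+2|[\zeta_n,\zeta_j]|\\&\lesssim L\Delta+|[\zeta_n,\zeta_j]|.\end{aligned}$$

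By (3.15), one of the first $M$ indices $n$ of $J$ satisfies $|[\zeta_n,\zeta_j]|\lesssim L^2\Delta/M\lesssim L\Delta$. For this $n$, (3.11) gives $\|z_n-z_k\|^2\le5M\Delta$. Hence $\|z_k-z_j\|^2\lesssim L\Delta$. The last $M$ indices of $J$ give $\|z_l-z_j\|^2\lesssim L\Delta$ in the same way. This proves (3.12), and so (1).

*Step 5: the limiting circle.* By (1), $\{z_n\}$ converges to some $z=\xi-i\eta$. Since $d_n\to0$, (3.8) gives $[z,z]=0$. Thus $\xi$ and $\eta$ are orthogonal and of equal length. Put

$$\tilde x_n=\operatorname{Re}(e^{in\theta}z)=\xi\cos n\theta+\eta\sin n\theta.$$

Then $\|x_n-\tilde x_n\|\to0$, so this length is $\rho$. If $\rho=0$, (3.2) is trivial, so assume $\rho>0$.

Choose integers $n_k\to\infty$ with $e^{in_k\theta}\to1$. Then $x_{n+n_k}\to\tilde x_n$, so $\tilde x_n\in K$ and $S\tilde x_n=\tilde x_{n+1}$. For each $j\ge0$, the sequence $\|x_n-\tilde x_{n+j}\|$ is therefore nonincreasing in $n$. Its limit is the constant $\|\tilde x_n-\tilde x_{n+j}\|$. Thus

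$$\|x_n-y\|^2-\|\tilde x_n-y\|^2\ge0 \tag{3.16}$$

for $y=\tilde x_{n+j}$, $j\ge0$.

The left side of (3.16) is affine in $y$, so the inequality holds on the closed convex hull of these points. This hull lies in $K$. It is a disc of radius $\rho$ or an inscribed regular polygon with at least three vertices, so it contains the concentric disc of radius $\rho/2$. Taking $y=-\tilde x_n/2$ gives $\langle x_n,\tilde x_n\rangle\ge2\rho^2-\|x_n\|^2$, which is (3.2). □

We turn to an arbitrary nonexpansive $T:K\to K$ with a fixed point $x^*$. For $x_n=T^nx_0$, the sequences $\|x_n-x^*\|$ and $\|x_{n+j}-x_n\|$ are nonincreasing. Hence the limits

$$\hat\nu(j)=\lim_{n\to\infty}\langle x_n-x^*,x_{n+j}-x^*\rangle,\qquad j\in\mathbb Z,$$

exist. They form an even positive definite sequence. By Herglotz's theorem, $\hat\nu(j)=\int\cos jt\,d\nu(t)$ for a finite positive measure $\nu$ on $[0,\pi]$.

**Theorem 3.2.** *Let $T:K\to K$ be nonexpansive with a fixed point $x^*$, and let $x_n$ and $\nu$ be as above.*

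(1) *The convex hull of the support of $\nu$ lies in $\Theta(T)$. In particular, if $\{a_k\}_{k\ge0}$ is real and absolutely summable, and $\sum a_ke^{ikt}=0$ for all $t\in\Theta(T)$, then*

$$\lim_{n\to\infty}\Big\|\sum_{k\ge0}a_k(x_{n+k}-x^*)\Big\|=0.$$

(2) *If $\nu$ is purely atomic and $\nu(\{0\})=0$, then $\{x_n\}$ is relatively compact.*

(3) *Suppose that $\Theta(T)$ has empty interior. Then either $\{x_n\}$ is asymptotic to a rotation about $x^*$, or $0\in\Theta(T)$ and $\{x_n\}$ converges weakly to a fixed point. In the first case the angle lies in $\Theta(T)$, unless $x_n\to x^*$.*

*Proof.* Assume $x^*=0$ and put $\rho^2=\hat\nu(0)$.

(1) Let $a(t)=\sum a_ke^{ikt}$ have real, absolutely summable coefficients, and put $y_n=\sum a_kx_{n+k}$. Expanding the inner products gives

$$\|y_n\|^2\to\int|a|^2d\nu,\qquad \langle y_{n+1},y_n\rangle\to\int\cos t\,|a|^2d\nu. \tag{3.17}$$

Suppose that $a$ has finitely many terms and $\int|a|^2d\nu>0$. Scale it so that $\sum|a_k|\le1$. The points $u_n^\pm=\sum a_k^\pm x_{n+k}$ are convex combinations of $0$ and points of the orbit, and $u_n^+-u_n^-=y_n$. By Lemma 2.4, $Tu_n^\pm-u_{n+1}^\pm\to0$. So (2.3) and (3.17) give

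$$\frac{\int\cos t\,|a|^2d\nu}{\int|a|^2d\nu}\in\cos\Theta(T). \tag{3.18}$$

For any real polynomial $P$ of degree $d$, we may take $a(t)=e^{idt}P(\cos t)$. By uniform approximation, (3.18) remains true when $|a|^2$ is replaced by any nonnegative continuous function with positive integral. Taking such functions concentrated near two points of the support, with arbitrary relative masses, proves the first assertion. The second follows from (3.17).

(2) Let $R(n,k)=\langle x_n,x_k\rangle-\hat\nu(k-n)$. We claim that

$$R(n,k)\to0\quad\text{as }n,k\to\infty. \tag{3.19}$$

The sequence $\|x_{n+j}-x_{k+j}\|^2$ decreases in $j$ to $2\rho^2-2\hat\nu(k-n)$. Hence

$$R(n,k)\le\tfrac12\big(\|x_n\|^2+\|x_k\|^2\big)-\rho^2,$$

and so $\limsup R\le0$.

Fix $\varepsilon>0$. Since $\nu$ is atomic, $\hat\nu$ is almost periodic. Therefore the set

$$A=\{j\ge0:2\rho^2-2\hat\nu(j)\le\varepsilon^2\}$$

has positive lower density. Put $\tau_N^2=\int|N^{-1}\sum_{j=0}^{N-1}e^{ijt}|^2d\nu$, so that $\tau_N^2\to\nu(\{0\})=0$. For fixed $j\in A$ and fixed $N$, (3.17) and the Cauchy–Schwarz inequality in $H$ and in $L^2(\nu)$ give

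$$\limsup_{n,k\to\infty}|R(n,k+j)-R(n,k)|\le2\rho\varepsilon,\qquad \limsup_{n,k\to\infty}\Big|\frac1N\sum_{j=0}^{N-1}R(n,k+j)\Big|\le2\rho\tau_N.$$

Let $\ell=\liminf R$, and pass to a sequence of pairs $(n,k)$ along which $R\to\ell$. Using $\limsup R\le0$ for the indices $j\notin A$, we get

$$-2\rho\tau_N\le\frac{|A\cap[0,N)|}{N}\,(\ell+2\rho\varepsilon).$$

Letting $N\to\infty$ shows that $\ell\ge-2\rho\varepsilon$. This proves (3.19).

Every sequence of indices tending to infinity has a subsequence $\{n_j\}$ along which $e^{in_jt}$ converges at each atom $t$ of $\nu$. Then $\hat\nu(n_j-n_k)\to\rho^2$ as $j,k\to\infty$, and $\{x_{n_j}\}$ is Cauchy by (3.19).

(3) By (1), either $\nu=0$, in which case $x_n\to0$, or $\nu$ is concentrated at one point $t\in\Theta(T)$. If $t=0$, then $\|x_{n+1}-x_n\|\to0$ and Lemma 2.1 applies. If $t=\pi$, then $\{(-1)^nx_n\}$ is Cauchy by (3.19).

If $0<t<\pi$, write $x_n=\xi_n\cos nt+\eta_n\sin nt$, where

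$$\xi_n=\frac{x_n\sin(n+1)t-x_{n+1}\sin nt}{\sin t},\qquad \eta_n=\frac{x_{n+1}\cos nt-x_n\cos(n+1)t}{\sin t}.$$

For the planar sequence $\rho(\cos nt,\sin nt)$, these formulas give the constant vectors $(\rho,0)$ and $(0,\rho)$. By (3.19), the inner products of $\{x_n\}$ agree asymptotically with those of this planar sequence. Hence, as $n,k\to\infty$,

$$\langle\xi_n,\xi_k\rangle\to\rho^2,\qquad\langle\eta_n,\eta_k\rangle\to\rho^2,\qquad\langle\xi_n,\eta_k\rangle\to0.$$

So $\xi_n$ and $\eta_n$ converge to orthogonal vectors of length $\rho$. □

We now draw some consequences of the two theorems.

**Corollary 3.3.** *For a closed set $E\subset[0,\pi]$, the following are equivalent.*

(1) *In every Hilbert space, every nonexpansive self-mapping $T$ of a closed convex set, with a fixed point and with $\Theta(T)\subset E$, has relatively compact orbits.*

(2) *$E$ has empty interior and $0\notin E$.*

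*Proof.* Theorem 3.2(3) shows that (2) implies (1). If $0\in E$, then (1) fails by Lemma 2.2. If $E\supset[t_1,t_2]$ with $t_1<t_2$, let $T$ be multiplication by $e^{it}$ on complex $L^2[t_1,t_2]$, regarded as a real space. Then $\Theta(T)\subset[t_1,t_2]$. The orbit of the function $1$ is weakly null and has constant positive norm, so (1) fails again. □

The next proofs use a model operator. Given $x^*\in K$, a two-dimensional subspace $\Pi$ and a quarter turn $Q$ of $\Pi$, put

$$B(x^*+x+y)=mx-\sqrt{\mu^2-m^2}\,Qx+\mu y\qquad(x\in\Pi,\ y\perp\Pi). \tag{3.20}$$

This mapping is $m$-strongly monotone and multiplies all distances by exactly $\mu$, so it is admissible. It vanishes at $x^*$, and $I-s^*B$ rotates the plane $x^*+\Pi$ through $\theta$ about $x^*$.

**Corollary 3.4.** *Let $x^*\in K$. The following are equivalent.*

(1) *For every admissible $B$ for which $x^*$ solves (1.2), every orbit of $S$ converges strongly to $x^*$.*

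(2) *$K$ contains no two-dimensional disc with centre $x^*$.*

*In particular, the projection method converges strongly at the critical step whenever the solution is an extreme point of $K$.*

*Proof.* Under (2), Theorem 3.1(2) forces $\rho=0$. If such a disc exists, use (3.20) for its plane and start at a point of the disc other than $x^*$. □

**Corollary 3.5.** *Let $B$ be admissible, let $x^*$ solve (1.2), and let $0<a\le s_n\le s^*$. Then every sequence $x_{n+1}=P_K(I-s_nB)x_n$ in $K$ is asymptotic to a rotation through $\theta$ about $x^*$. If it converges weakly, then it converges strongly to $x^*$.*

*Proof.* If $\sum(s^*-s_n)=\infty$, then $x_n\to x^*$ by (1.3). Otherwise $\|x_{n+1}-Sx_n\|\le(s^*-s_n)\|Bx_n\|$ is summable, because $\{x_n\}$ is bounded. Hence

$$\varepsilon_n:=\sup_k\|x_{n+k}-S^kx_n\|\to0.$$

Theorem 3.1, applied to the orbit of $x_n$, gives $z^{(n)}\in H_{\mathbb C}$ with $[z^{(n)},z^{(n)}]=0$ and

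$$\limsup_{j\to\infty}\|x_j-x^*-\operatorname{Re}(e^{ij\theta}z^{(n)})\|\le\varepsilon_n.$$

For any $z\in H_{\mathbb C}$, the Cesàro limit of $\|\operatorname{Re}(e^{ij\theta}z)\|^2$ is $\|z\|^2/2$. So $\|z^{(n)}-z^{(k)}\|\le\sqrt2(\varepsilon_n+\varepsilon_k)$, and the limit $\xi-i\eta$ of $\{z^{(n)}\}$ gives (2.2). Finally, $\xi\cos n\theta+\eta\sin n\theta$ converges weakly only if $\xi=\eta=0$. □

**Corollary 3.6.** *Let $B$ be admissible, let $T_r$ be the resolvent of an equilibrium bifunction, and let $A:K\to H$ be averaged. Then $T=AP_K(I-s^*B)T_r$ has a unique fixed point, and every orbit of $T$ is asymptotic to a rotation through $\theta$ about it. The factors need not have a common fixed point.*

*Proof.* If (2.3) holds for $T$, then the corresponding ratio of distances tends to $1$ for each factor. By (2.4), the averaged factors change the difference vector by $o(\|u_n-u_n'\|)$. For $I-s^*B$, the nonnegative quantities $p,q$ of Step 1, formed for differences, are $o(\|u_n-u_n'\|^2)$. So this factor turns the difference through an angle tending to $\theta$, and $\Theta(T)\subset\{\theta\}$.

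Since $0\notin\Theta(T)$, the supremum of $\langle Tx-Ty,x-y\rangle/\|x-y\|^2$ is less than $1$. Hence $(I+T)/2$ is a strict contraction, and $T$ has a unique fixed point. Theorem 3.2(3) completes the proof. □

**Corollary 3.7.** *Fix $x^*\in K$, $\delta\in(0,1)$ and $r>0$. Consider (1.4) with $s_n=s^*$, $r_n=r$ and the prototype coefficients of [2], namely $\alpha_n=1/(n+1)$ and $\sigma_{j,n}=2^{-j}(1-\alpha_n)$. The following are equivalent.*

(1) *The sequence converges strongly to $x^*$ for all $u,x_1\in H$, whenever $B$ is admissible, $G$ is an equilibrium bifunction, the $T_j$ are nonexpansive, and $x^*$ solves (1.2) and lies in $\mathrm{EP}(G)\cap\bigcap_j\mathrm{Fix}(T_j)$.*

(2) *There are no $v,w\in K\setminus\{x^*\}$ for which $v-x^*$ and $w-x^*$ make the angle $\theta$.*

*Proof.* Assume (2). By Lemma 2.3, the sequence converges to a fixed point $x$ of $(1-\delta)I+\delta\sum2^{-j}T_jST_r$. With $v=T_rx\in K$, we have

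$$\|x-x^*\|\le\|Sv-x^*\|\le\|v-x^*\|\le\|x-x^*\|.$$

So $d_0=0$ in (3.5) for the orbit of $S$ starting at $v$. Then $p_0=0$ and $g_0=0$, whence

$$\langle Sv-x^*,v-x^*\rangle=\cos\theta\,\|v-x^*\|^2.$$

By (2), this forces $v=x^*$, and so $x=x^*$.

Conversely, let $v,w$ violate (2). By convexity we may assume that they are equidistant from $x^*$. Choose $B$ as in (3.20) with $(I-s^*B)v=w$, and take $G=0$. Let every $T_j$ be the inverse rotation about $x^*$, acting as the identity in the directions orthogonal to $\Pi$. For $u=x_1=v$, we get $x_n=v\ne x^*$ for all $n$. □

These parameters satisfy (C1)–(C5) of [2]. Hence Theorem 3.1 of [2] needs an additional hypothesis at the upper endpoint of (C3).

*Remark 3.8.* The constant in (3.1) has the optimal order as $\kappa\to\infty$, even among admissible mappings. Regard $\mathbb C^2$ as a real space, let $K=\mathbb C\times\{0\}$, and for large $n$ put

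$$\beta=\frac{1-e^{i\theta}+i/n}{s^*},\qquad B(w,0)=\big(\beta w,\sqrt{\mu^2-|\beta|^2}\,w\big).$$

Since $\operatorname{Re}\beta=m$ and $B$ multiplies distances by $\mu$, it is admissible, with $x^*=0$. For $x_0=(1,0)$ we get $x_n=(e^{in\theta}(1+\tau/n)^n,0)$, where $\tau=-ie^{-i\theta}$. As $n\to\infty$, we have $v_0\to(-i,0)$, and so

$$\|z_n-z_0\|\ge\|x_n-x_0\cos n\theta+v_0\sin n\theta\|\to|e^\tau-1|\ge3-e.$$

On the other hand, $\|x_0\|^2-\|x_n\|^2\to1-e^{-2\sin\theta}\le4/\kappa$. Thus the factor in (3.1) cannot be replaced by one smaller than $\kappa/60$.

*Remark 3.9.* Let $K=\{(w,t)\in\mathbb C\times\mathbb R:t\ge\varepsilon|w|\}$, and let $B$ be given by (3.20) with $x^*=0$, $\Pi=\mathbb C\times\{0\}$ and $Qw=iw$. For $s\ge s^*$, the mapping $I-sB$ multiplies $w$ by a number $Re^{i\varphi}$ with $R\ge1$. For small $\varepsilon>0$, the projection method with step $s$ and $x_0=(1,\varepsilon)$ gives

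$$x_n=\chi^n(e^{in\varphi},\varepsilon),\qquad \chi=\frac{R+(1-s\mu)\varepsilon^2}{1+\varepsilon^2}.$$

If $s>s^*$, then $R>1$, so the orbit is unbounded for small $\varepsilon$, although the solution is an extreme point of $K$. Hence Corollary 3.4 holds for no larger step.

If $s=s^*$ and $\varepsilon^2=1/(4N)$, then $\chi\ge1-1/(2N)$. For every $n<N$, the last coordinate of $\hat x_n$ is then at least $\varepsilon\chi^{n+1}\ge1/(4\sqrt N)$. So the uniform bound $\min_{n<N}\|\hat x_n-x^*\|\le\kappa^2N^{-1/2}\|x_0-x^*\|$, which follows from (3.3), has the optimal order in $N$.
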